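# Weighted Stratified Sampling and the Minimax Loss of Lipschitz Stochastic Programs under an Arbitrary Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-stage stochastic programs with a compact feasible set and an objective that is Lipschitz in the decision and in a $k$-dimensional random vector. For every distribution of that vector, we determine the worst-case expected loss of the best method using $n$ scenarios, up to constant factors in the loss and in $n$, provided $n$ is at least the dimension of the decision. We do this for general and for convex programs, using a weighted form of unit stratified sampling. For a non-singular distribution with a finite moment of order greater than one, the optimal rate for convex programs is $n^{-1/2-1/k}$, with no logarithmic factor, and every solution of the sampled problem attains it.

**Keywords:** Stochastic programming, stratified sampling, quantization, minimax rate.

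**JEL classification:** C44

**AMS classification:** 90C15, 65C05

## 1. Introduction

A stochastic program is usually solved by replacing its distribution with finitely many scenarios. The quality of the result is measured by the expected loss, the excess of its true expected cost over the optimum. Šmíd [14] proposed to generate the scenarios by *unit stratified sampling* (USS), which goes back to Dupač [8] and takes one observation from each of $n$ equiprobable strata. His main result, Theorem 13, gives the rate $o_P(n^{-1/2-(1-a)/k+\delta})$ for every $\delta>0$ and a Lipschitz objective. Here $a\in[0,1]$ bounds the growth of the derivatives of the conditional quantile functions. The theorem also requires $a\ge 1-k/2$ and a boundedness condition. For normal and exponential laws $a=1$, so it gives no gain over Monte Carlo.

More is known about a single expectation. On the cube, the optimal randomized rate for Lipschitz integrands is $n^{-1/2-1/k}$ [2]. Strata along the Hilbert curve attain it for non-uniform laws on the cube when $k\ge2$ [11]. Corlay and Pagès [6] build strata from quantizers. For a general law, Dereich, Müller-Gronbach and Ritter [7] bound the optimal error from above by the quadratic quantization error, and from below by increments of the $L^1$ quantization error. Their bounds match under regularity assumptions. The transfer of pointwise rates to optimization is studied in [10], and stratification within local optimization algorithms in [1]. A union bound over decisions costs a logarithmic factor, and such factors are known in parametric integration [9].

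In the present paper we find the optimal loss separately for each distribution, with no assumption on moments, densities or quantiles (Theorem 3). For convex programs it is governed by a truncated quantization error $Q_n$. For general Lipschitz programs it is governed by a multiscale version $R_n$, whose order is not determined by that of $Q_n$. The upper bounds use USS with unequal weights. The lower bounds hold for all adaptive randomized methods. We know of no earlier result of this kind for stochastic programs, nor of an earlier bound that removes the logarithm for stratified convex programs under Lipschitz assumptions alone.

Section 4 returns to equal weights. For independent coordinates we improve the exponent of [14] for its own estimator whenever $a>0$. We also show that the rate stated in [14] can fail for dependent coordinates.

## 2. Weighted unit stratified sampling

Let $X$ have law $\mu$ on $\mathbb R^k$, equipped with any norm $\|\cdot\|$. The letters $C,c$ denote positive absolute constants which may change from line to line.

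We use Bernstein's inequality ([3], Chapter 2). If $S$ is a sum of independent centred variables bounded in absolute value by $b$, and $\operatorname{var}S\le\sigma^2$, then

$$\mathbb P[|S|\ge t]\le 2\exp\Big(-\frac{t^2}{2\sigma^2+2bt/3}\Big).\tag{1}$$

Consequently, any $M$ such sums satisfy

$$\mathbb E\max_l|S_l|\le C\big(\sigma\sqrt{\log 2M}+b\log 2M\big).\tag{2}$$

Take a nonempty set $A$ of at most $n$ points, and a measurable function $\omega\ge0$ with $q=\int\omega\,d\mu\in(0,\infty)$. Let $\alpha(x)$ be a nearest point of $A$ to $x$, with ties broken by a fixed order. The *cells* are the sets on which $\alpha$ is constant. For each cell $V$ with $p_V=\mu(V)>0$ we proceed as follows.

1. Put $q_V=\int_V\omega\,d\mu$ and $n_V=\max\{1,\lceil nq_V/q\rceil\}$.
2. Split $V$ into the core $V^0=\{x\in V:\omega(x)\le 2q_V/p_V\}$ and the tail $V^1=V\setminus V^0$. By Markov's inequality, $\mu(V^0)\ge p_V/2$.
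3. Draw $Y^0$ from $\mu(\cdot\,|V^0)$. Independently, draw $Y^1$ from the law proportional to $\omega 1_{V^1}\mu$.
4. Give $Y^1$ the weight $w=\int_{V^1}\omega\,d\mu\,/\,(n_V\,\omega(Y^1))$, and give $Y^0$ the weight $p_V/n_V-w$. If $\mu(V^1)=0$, omit $Y^1$ and put $w=0$.

Steps 3 and 4 are carried out $n_V$ times in each cell, all independently. This produces measures $\hat\mu_1,\dots,\hat\mu_N$, each with at most two atoms. We call $\hat\mu=\sum_i\hat\mu_i$ the *weighted USS measure* and write $\gamma(f)=\int f\,d\hat\mu-\int f\,d\mu$.

**Proposition 1.** *We have $N\le2n$, and $\hat\mu$ is a probability measure with $\mathbb E\hat\mu=\mu$. Let $\kappa>0$, let $\ell$ be measurable with $0\le\ell\le\omega/\kappa$, and let $\mathcal F$ be a family of measurable functions with $|f-f\circ\alpha|\le\ell$. Put $b=6q/(\kappa n)$ and $m=\int\ell\,d\mu$.*

*(i) For $f\in\mathcal F$, the centred versions of the variables $\int f\,d\hat\mu_i$ are bounded by $b$, and $\operatorname{var}\gamma(f)\le bm$.*

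*(ii) $\mathbb E\sup_{\mathcal F}|\gamma(f)|\le2m$.*

*(iii) If $\mathcal F$ has $M$ elements, then $\mathbb E\max_{\mathcal F}|\gamma(f)|\le C\sqrt{bm\log2M}$.*

**Proof.** We have $N=\sum_V n_V\le n+|A|\le2n$. On the tail $\omega>2q_V/p_V$, so $w\le p_V/(2n_V)$ and all weights are nonnegative. They sum to one.

In one repetition, the expected mass that $Y^1$ puts on a Borel set $B$ is $\mu(B\cap V^1)/n_V$. In particular, $\mathbb Ew=\mu(V^1)/n_V$. By independence, the expected mass that $Y^0$ puts on $B$ is $\mu(B\cap V^0)/n_V$. Hence $\mathbb E\hat\mu=\mu$.

Steps 2 and 4 give

$$\int\omega\,d\hat\mu_i\le\frac{2q_V}{n_V}+\frac{q_V}{n_V}\le\frac{3q}{n}.$$

Each $\hat\mu_i$ lies in one cell and has a deterministic total mass. Thus $\int f\,d\hat\mu_i$ differs by a constant from $\zeta_i=\int(f-f\circ\alpha)\,d\hat\mu_i$, and $|\zeta_i|\le\int\ell\,d\hat\mu_i\le b/2$. It follows that $\sum_i\mathbb E\zeta_i^2\le bm/2$, which proves (i). Also $|\gamma(f)|\le\int\ell\,d\hat\mu+m$, which proves (ii). For (iii), use (2) when $b\log2M\le m$, and (ii) otherwise. □

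**Remark 2.** The Pierce lemma (see [6], Theorem 1.2) states that

$$\inf_{|A|\le n}\mathbb E\operatorname{dist}(X,A)=O(n^{-1/k})\quad\text{if }\mathbb E\|X\|^{1+\delta}<\infty\text{ for some }\delta>0.\tag{3}$$

For such laws, Proposition 1(i) with $\omega=\operatorname{dist}(\cdot,A)$ gives root mean square error $O(n^{-1/2-1/k})$ for a single Lipschitz integrand.

## 3. Approximation of stochastic programming problems

Consider the minimization of $\mathbb Eg(\xi,X)$ over $\xi\in\mathcal X$. Fix any norm on $\mathbb R^r$ and constants $K,L,D>0$, and assume that

(a) $\mathcal X\subset\mathbb R^r$ is compact, with diameter at most $D$;

(b) $g(\xi,\cdot)$ is $K$-Lipschitz on $\mathbb R^k$ for each $\xi$;

(c) $g(\cdot,x)$ is $L$-Lipschitz for each $x$.

These are assumptions (a)–(c) of [14]; its boundedness assumption (d) is not needed. The program is called *convex* if $\mathcal X$ and all the functions $g(\cdot,x)$ are convex. By comparison of volumes, every subset of $\mathcal X$ contains a $\delta$-net with at most $(1+2D/\delta)^r$ points.

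### 3.1. Expected loss

Fix $\xi_0\in\mathcal X$ and put

$$f_\xi=g(\xi,\cdot)-g(\xi_0,\cdot),\qquad W(\xi)=\int f_\xi\,d\mu,\qquad \hat W(\xi)=\int f_\xi\,d\hat\mu .$$

Since $|f_\xi|\le LD$, the function $W$ is defined for every $\mu$. If $\mathbb E\|X\|<\infty$, it differs from $\mathbb Eg(\xi,X)$ by a constant. The *expected loss* of a decision is $\eta(\xi)=W(\xi)-\min W$. We write $\dot\xi$ for any measurable choice of a minimizer of $\hat W$.

An *$n$-scenario method* knows $\mu$, $\mathcal X$, $K$ and $L$. It selects $n$ points $x_i\in\mathbb R^k$ one after another, observes the whole function $g(\cdot,x_i)$ after each selection, and returns a point of $\mathcal X$. Its choices may be random and may depend measurably on everything observed so far.

Put

$$\tau=LD/K,\qquad h_j=\tau\,16^{\,1-2^j},\qquad s_j=r2^j\qquad(j\ge0),$$

so that $h_0=\tau$ and $h_{j+1}\le h_j/16$. For a finite set $A$, let $\rho_A(x)=\min\{\operatorname{dist}(x,A),\tau\}$, with $\rho_\emptyset=\tau$. Define

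$$m_j(A)=\mathbb E\min\{\rho_A(X),h_j\},\qquad R_{n,J}=\inf_{|A|\le n}\Big(\sum_{j=0}^J2^{j/3}m_j(A)^{2/3}\Big)^{3/2}.$$

Adding a point to $A$ cannot increase $m_j(A)$, so the infimum may be restricted to nonempty sets. Finally, for $n\ge r$, put

$$Q_n=R_{n,0}=\inf_{|A|\le n}\mathbb E\rho_A(X),\qquad R_n=R_{n,J_n},\qquad J_n=\lfloor\log_2(n/r)\rfloor .$$

### 3.2. Convergence rate

**Theorem 3.** *Let $\mu$ be any probability measure on $\mathbb R^k$, and let $n\ge r$.*

*(i) There is a weighted USS measure with at most $4n$ atoms, depending only on $\mu,\tau,r,n$, such that every program satisfying (a)–(c) has*

$$\mathbb E\eta(\dot\xi)\le CK\sqrt{r/n}\;R_n .$$

*(ii) There is another such measure for which every convex program satisfying (a)–(c) has*

$$\mathbb E\eta(\dot\xi)\le CKQ_n\Big(\sqrt{\frac rn}+\frac rn\log\frac{3n\tau}{Q_n}\Big).$$

*Moreover, a decision $\bar\xi$ computed from the same $\hat W$ satisfies*

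$$\mathbb E\eta(\bar\xi)\le CK\sqrt{r/n}\;Q_n .$$

*(iii) Let $\mathcal X=[0,D]^r$ with the maximum norm. For every $n$-scenario method there is a program satisfying (a)–(c) on which its output has*

$$\mathbb E\eta\ge c\,9^{-k}K\sqrt{r/n}\;R_{10n}.$$

*There is also such a program, affine in $\xi$, on which*

$$\mathbb E\eta\ge c\,9^{-k}K\sqrt{r/n}\;Q_{10n}.$$

If $Q_n=0$, the support of $\mu$ has at most $n$ points: otherwise every $n$-point set would miss one of $n+1$ fixed disjoint balls centred in the support. In that case we take $\hat\mu=\mu$ and read the upper bounds as zero. In proving (i) and (ii) we assume $Q_n>0$.

**Corollary 4.** *Fix $\mu,r,K,L,D$, and use the measures of Theorem 3.*

*(i) We always have $Q_n\le R_n\le CQ_n\sqrt{\log(3\tau/Q_n)}$ and $\mathbb E\eta(\dot\xi)=o(n^{-1/2})$ for the measure of Theorem 3(i).*

*(ii) If $\mathbb E\|X\|^{1+\delta}<\infty$ for some $\delta>0$, then $\mathbb E\eta(\dot\xi)$ is $O(n^{-1/2-1/k})$ for convex programs and $O(n^{-1/2-1/k}\sqrt{\log n})$ in general. If $\mu$ also has a nonzero absolutely continuous part, no method improves either order in the worst case.*

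**Proof (Corollary 4).** Given $A$ with $m_0=m_0(A)>0$, let $i$ be the first index with $h_i\le m_0$. Then $2^i\le C\log(3\tau/m_0)$. Since $m_j(A)\le\min\{m_0,h_j\}$, geometric summation gives

$$\sum_j2^{j/3}m_j(A)^{2/3}\le C2^{i/3}m_0^{2/3}.$$

This proves the bound on $R_n$. Taking initial segments of a dense sequence for $A$ shows that $Q_n\to0$, and (i) follows.

The upper bounds in (ii) follow from (3), since $t\sqrt{\log(3\tau/t)}$ and $t\log(3n\tau/t)$ increase on $(0,\tau]$.

For the lower bounds, $\mu$ dominates a positive multiple of Lebesgue measure on some set of positive finite volume. If $c_1>0$ is small, $n$ balls of radius $c_1n^{-1/k}$ cover at most half of this set. Hence $m_j(A)\ge c_2\min\{h_j,n^{-1/k}\}$ whenever $|A|\le n$, with $c_2>0$ independent of $n$ and $j$. Use this with $j=0$, and with the largest $j$ such that $h_j\ge n^{-1/k}$. For the latter, $2^j\asymp\log n$ and $j\le J_n$ when $n$ is large. Theorem 3(iii) completes the proof. □

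**Remark 5.** Let $k=\tau=1$. The uniform law on $[0,1]$ has $Q_n\asymp1/n$ and $R_n\asymp\sqrt{\log n}/n$. The law on the positive integers with $\mathbb P[X=i]\propto i^{-2}$ has $Q_n\asymp R_n\asymp1/n$. Indeed, $Q_n\ge\frac12\mathbb P[X>n]$, while $m_j(\{1,\dots,n\})\le h_j\mathbb P[X>n]$. These two laws are equally hard for convex programs but not for general ones.

### 3.3. Upper bound in the general case

We use Dudley's chaining method and choose $\omega$ to divide the sampling effort among the links of the chain.

**Proof (Theorem 3(i)).** Let $J=J_n$. Choose $A$ attaining the infimum in $R_n$ within a factor of two. Write $m_j=m_j(A)>0$, and set

$$\kappa_j=(s_j/m_j)^{1/3},\qquad y_j=(s_jm_j^2)^{1/3},\qquad \omega=\sum_{j=0}^J\kappa_j\min\{\rho_A,h_j\}.$$

Then $q=\sum_jy_j$ and $q^{3/2}\le2\sqrt r\,R_n$.

For $0\le j\le J$, take a $(Dh_j/\tau)$-net of $\mathcal X$ with at most $16^{s_j}$ points. For $j=0$ take $\{\xi_0\}$. Let $\pi_j\xi$ be a nearest point to $\xi$ in the $j$-th net, and put $\pi_{J+1}\xi=\xi$. Then

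$$f_\xi=\sum_{j=0}^Jf_{j,\xi},\qquad f_{j,\xi}=g(\pi_{j+1}\xi,\cdot)-g(\pi_j\xi,\cdot).$$

Each $f_{j,\xi}$ is $2K$-Lipschitz and bounded by $2Kh_j$. Proposition 1 therefore applies to $\{f_{j,\xi}:\xi\in\mathcal X\}$ with $\ell=4K\min\{\rho_A,h_j\}$ and $\kappa=\kappa_j/(4K)$.

For $j<J$ this family has at most $16^{3s_j}$ members, so part (iii) of the proposition gives

$$\mathbb E\sup_\xi|\gamma(f_{j,\xi})|\le CK\sqrt{\frac{q\,s_jm_j}{\kappa_jn}}=CKy_j\sqrt{q/n}.$$

For $j=J$ we use part (ii) and $s_J>n/2$ to get

$$\mathbb E\sup_\xi|\gamma(f_{J,\xi})|\le8Km_J=8Ky_J^{3/2}s_J^{-1/2}\le CKq^{3/2}n^{-1/2}.$$

Summing over $j$ gives $\mathbb E\sup|\hat W-W|\le CKq^{3/2}n^{-1/2}$. Since $\eta(\dot\xi)\le2\sup|\hat W-W|$, the claim follows. □

### 3.4. Upper bound in the convex case

Carmon, Livni and Yehudayoff [4] observed that, for independent identically distributed samples, the nonnegative gap in a convexity inequality concentrates faster than the objective itself. We borrow this idea. Their leading term comes from subgradients, which under (a)–(c) need not vary little within a stratum. We therefore use three-point differences, together with a volume argument on a level set of $W$.

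**Proposition 6.** *Let $\mathcal X$ be convex and satisfy (a). Let $G_1,\dots,G_N$ be independent random convex functions on $\mathcal X$ whose sum $\hat W$ is $L$-Lipschitz, and put $W=\mathbb E\hat W$. Suppose that, for some $b,\sigma>0$ and all $i,\xi$,*

$$|G_i(\xi)-\mathbb EG_i(\xi)|\le b,\qquad \operatorname{var}\hat W(\xi)\le\sigma^2 .$$

*If a random point $\dot\xi$ and a random variable $\zeta\ge0$ satisfy $\hat W(\dot\xi)\le\min\hat W+\zeta$, then*

$$\mathbb EW(\dot\xi)-\min W\le C\big(\sigma\sqrt r+br\log(3+LD/\sigma)\big)+4\mathbb E\zeta .$$

**Proof (Proposition 6).** Let $\hat\xi$ minimize $W$, and subtract a constant so that $W(\hat\xi)=0$. Fix $\epsilon>0$. Put $S=\{W\le\epsilon\}$, $Z=\hat W-W$ and $\epsilon'=\epsilon/27$.

*Step 1: $Z$ is nearly affine on $S$.* For $y,z\in S$, let

$$H_i=\tfrac23G_i(y)+\tfrac13G_i(z)-G_i\big(\tfrac23y+\tfrac13z\big)\ge0 .$$

Since $0\le W\le\epsilon$ on $S$, we have $\sum_i\mathbb EH_i\le\epsilon$. The centred variable $H_i-\mathbb EH_i$ is bounded by $2b$ and lies in $[-\mathbb EH_i,2b]$. Its variance is therefore at most $2b\,\mathbb EH_i$. By (1), the sum

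$$\Gamma(y,z)=\sum_i(H_i-\mathbb EH_i)=\tfrac23Z(y)+\tfrac13Z(z)-Z\big(\tfrac23y+\tfrac13z\big)$$

exceeds $\epsilon'$ in absolute value with probability at most $2e^{-c\epsilon/b}$.

The function $Z$ is $2L$-Lipschitz. Moving $y$ and $z$ to an $\epsilon'/(4L)$-net of $S$ thus changes $\Gamma$ by at most $\epsilon'$. Hence

$$\sup_{y,z\in S}|\Gamma(y,z)|\le2\epsilon'\tag{4}$$

except with probability $2(1+216LD/\epsilon)^{2r}e^{-c\epsilon/b}$.

*Step 2: $Z$ is small on most of $S$.* Let $\nu$ be the uniform probability measure on $S$, taken within its affine hull. By (1), Fubini's theorem and Markov's inequality,

$$\nu\{|Z|>\epsilon'\}<3^{-r}\tag{5}$$

except with probability $2\cdot3^r\exp(-c\min\{\epsilon^2/\sigma^2,\epsilon/b\})$.

*Step 3: $Z$ is small on all of $S$.* Assume (4) and (5), and put $M=\sup_S|Z|$. For $y\in S$, the set $\frac23y+\frac13S$ lies in $S$ and has $\nu$-measure at least $3^{-r}$. By (5), it contains a point $\frac23y+\frac13z$ at which $|Z|\le\epsilon'$. Then (4) gives $\frac23|Z(y)|\le3\epsilon'+M/3$. Taking the supremum over $y$ yields $M\le9\epsilon'=\epsilon/3$.

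*Step 4: conclusion.* Still assuming (4) and (5), suppose $W(\xi)>\epsilon$. The segment from $\hat\xi$ to $\xi$ contains a point $y$ with $W(y)=\epsilon$, and Step 3 gives $\hat W(y)-\hat W(\hat\xi)\ge\epsilon/3$. By convexity, $\hat W(\xi)-\hat W(\hat\xi)\ge\epsilon/3$ as well. So $W(\dot\xi)>\epsilon$ forces $4\zeta>\epsilon$.

Put $\Lambda=\log(3+LD/\sigma)$. For $u\ge0$ and $\epsilon=C\{\sigma\sqrt{r+u}+b(r\Lambda+u)\}$, with $C$ large, the two exceptional probabilities sum to at most $e^{-u}$. Thus

$$\mathbb P[W(\dot\xi)>\epsilon]\le e^{-u}+\mathbb P[4\zeta>\epsilon].$$

Integration over $\epsilon$ finishes the proof. □

**Proof (Theorem 3(ii)).** Take $\omega=\rho_A$ with $q=\mathbb E\rho_A(X)\le2Q_n$. The functions $G_i(\xi)=\int f_\xi\,d\hat\mu_i$ are convex because the weights are nonnegative. We have $|f_\xi-f_\xi\circ\alpha|\le2K\rho_A$. By Proposition 1, the hypotheses of Proposition 6 hold with

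$$b=24KQ_n/n,\qquad\sigma^2=2nb^2,\qquad\zeta=0 .$$

This gives the bound for $\dot\xi$.

For $\bar\xi$ we use a Gibbs measure, as in the localized PAC-Bayesian method [5]. Put $\beta=\sqrt r/\sigma$. Let $\bar\xi$ be the mean of the law $\hat\pi$ on $\mathcal X$ with density proportional to $e^{-\beta\hat W}$. This density and the integrals below refer to Lebesgue measure on $\mathcal X$ within its affine hull.

Shift $W$ and $\hat W$ so that $W(\hat\xi)=\min W=0$, and put $Z=\hat W-W$. By convexity and Jensen's inequality,

$$\tfrac\beta2W(\bar\xi)\le\log\int e^{\beta W/2}\,d\hat\pi=\log\int e^{-\beta W/2-\beta Z}-\log\int e^{-\beta W-\beta Z}.$$

Hoeffding's lemma gives $\mathbb Ee^{-\beta Z(\xi)}\le e^{\beta^2\sigma^2/2}$. The first logarithm on the right therefore has expectation at most $\beta^2\sigma^2/2+\log\int e^{-\beta W/2}$. Since $\mathbb EZ=0$, Jensen's inequality shows that the second has expectation at least $\log\int e^{-\beta W}$.

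Finally, $W((\xi+\hat\xi)/2)\le W(\xi)/2$, so a change of variables gives $\int e^{-\beta W/2}\le2^r\int e^{-\beta W}$. Altogether,

$$\mathbb E\eta(\bar\xi)\le\beta\sigma^2+\frac{2r\log2}{\beta}\le3\sigma\sqrt r.\qquad\square$$

### 3.5. Lower bound

Fix $J\ge0$ with $r2^J\le n$, so that $\sum_{j\le J}s_j\le2n$.

A *bump* is a nonnegative 1-Lipschitz function on $\mathbb R^k$, and its *mass* is its $\mu$-integral. Bumps are *disjoint* if at most one of them is positive at any point. A finite combination of disjoint bumps with coefficients in $[-1,1]$ is 1-Lipschitz. Indeed, a segment joining points where two different bumps are positive contains a point where both vanish.

For $\lambda>0$, a *$\lambda$-system* consists of integers $d_0,\dots,d_J\ge0$ and a family of disjoint bumps. For each $j$ the family has $s_jd_j$ bumps, said to be of *level* $j$, each bounded by $h_j$ and of mass at least $\lambda\sqrt{d_j}$. The *size* of the system is $\sum_js_jd_j$.

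The first lemma adapts Bakhvalov's method of random signs [2] to optimization.

**Lemma 7.** *Let $\mathcal X=[0,D]^r$ with the maximum norm. If a $\lambda$-system of size at least $4n$ exists, then every $n$-scenario method has $\mathbb E\eta\ge K\lambda n/30$ on some program satisfying (a)–(c). If $J=0$, the program can be taken affine in $\xi$.*

**Proof (Lemma 7).** Scale the bumps down so that those of level $j$ have mass exactly $\lambda\sqrt{d_j}$. Divide level $j$ into $s_j$ blocks of $d_j$ bumps each. Index these blocks by the pairs $(l,p)$ with $1\le l\le r$ and $2^j\le p<2^{j+1}$.

Let $v_p(t)$ be $2\cos(\pi4^pt/(3D))$ clipped to $[-1,1]$. Consider $t=3D\sum_pe_p4^{-p}\in[0,D]$, with digits $e_p\in\{0,1\}$. The number $4^pt/(3D)$ equals an even integer plus $e_p$ plus a remainder in $[0,1/3]$. Hence $v_p(t)=(-1)^{e_p}$.

For the block $B=(l,p)$ put $v_B(\xi)=v_p(\xi^l)$. These functions jointly attain every pattern of signs. At level $j$ we have $4^p\le4\tau/h_j$, so $v_B$ has Lipschitz constant at most $9\tau/(Dh_j)$. When $J=0$, use $v_1(t)=1-2t/D$ instead, which has the same two properties.

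Take independent uniform signs $\varepsilon_\phi$ and define

$$g(\xi,x)=\frac K9\sum_Bv_B(\xi)\sum_{\phi\in B}\varepsilon_\phi\,\phi(x).$$

Disjointness gives (b) and (c). With $S_B=\sum_{\phi\in B}\varepsilon_\phi$, the loss is

$$\eta(\xi)=\frac{K\lambda}9\sum_B\sqrt{|B|}\,\big(|S_B|+v_B(\xi)S_B\big).$$

A scenario depends on at most one sign, and we may reveal that sign to the method. Each newly revealed sign is uniform given the past. Let $O_B$ be the sum of the revealed signs in $B$. Orthogonality of martingale increments gives $\sum_B\mathbb EO_B^2\le n$. The unrevealed signs remain conditionally uniform, so the output $\xi$ satisfies $\mathbb E[v_B(\xi)S_B]\ge-\mathbb E|O_B|$.

Hölder's inequality and $\mathbb ES_B^4\le3|B|^2$ give $\mathbb E|S_B|\ge\sqrt{|B|/3}$. Writing $N=\sum_B|B|\ge4n$, the Cauchy–Schwarz inequality now yields

$$\mathbb E\eta\ge\frac{K\lambda}9\Big(\frac N{\sqrt3}-\sqrt{Nn}\Big)\ge\frac{K\lambda n}{30}.$$

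Some fixed choice of signs attains at least this average. □

The second lemma shows that the absence of a large system forces a good quantizer to exist. Bumps obtained by deleting a point from a quantizer come from [7], Theorem 3. We apply that device to a penalized quantizer, one scale at a time, and supplement it with a Whitney-type covering.

**Lemma 8.** *If no $\lambda$-system has size at least $4n$, then $\sqrt r\,R_{10n,J}\le C9^k\lambda n^{3/2}$.*

**Proof (Lemma 8).** Let $I_j=[h_{j+1},h_j]$ for $j<J$, and $I_J=[0,h_J]$. Let $\theta_j(u)$ be the length of $[0,u]\cap I_j$. For a finite set $B$, put $F_j(B)=\int\theta_j(\rho_B)\,d\mu$.

*Step 1: construction of a quantizer.* Start with $A_{J+1}=\emptyset$ and proceed through $j=J,\dots,0$. For each integer $d\ge1$, choose a finite set $B_d$, disjoint from $A_{j+1}$, which minimizes

$$F_j(A_{j+1}\cup B)+4\lambda\sqrt d\,|B|$$

to within $2\lambda\sqrt d$. Comparison with neighbouring sets gives two facts:

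- Deleting a point of $B_d$ raises $F_j$ by at least $2\lambda\sqrt d$.
- Adding any point lowers $F_j$ by at most $6\lambda\sqrt d$.

Since $F_j\le\tau$, the set $B_d$ is empty for large $d$. Let $d_j$ be the least $d\ge0$ with $|B_{d+1}|<s_j(d+1)$. If $d_j\ge1$, then $|B_{d_j}|\ge s_jd_j$, and we choose $B'\subset B_{d_j}$ with exactly $s_jd_j$ points. If $d_j=0$, let $B'=\emptyset$. Put

$$A_j=A_{j+1}\cup B_{d_j+1}\cup B'.$$

For $z\in B'$, write $E=A_{j+1}\cup B_{d_j}$ and define

$$\phi_z=\tfrac12\big[\theta_j(\rho_{E\setminus\{z\}})-\theta_j(\rho_E)\big].$$

This is a bump bounded by $h_j$, with mass at least $\lambda\sqrt{d_j}$. If $\phi_z(x)>0$, then $z$ is the unique nearest point of $E$ to $x$. Thus the bumps of one level are disjoint. Moreover, $\phi_z(x)>0$ implies

$$\rho_{A_j}(x)<h_j\qquad\text{and, if }j<J,\qquad\rho_{A_{j+1}}(x)>h_{j+1}.$$

Where a bump of a level $i>j$ is positive, we have $\rho_{A_{j+1}}\le\rho_{A_i}<h_i\le h_{j+1}$. So bumps of different levels are disjoint too.

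We have built a $\lambda$-system, and therefore $\sum_js_jd_j<4n$. The set $A=A_0$ satisfies

$$|A|\le\sum_js_j(2d_j+1)\le10n .$$

Write $\rho=\rho_A$. At level $j$, the set $A$ contains $A_{j+1}\cup B_{d_j+1}$. The bound on the gain from adding a point therefore gives

$$\int\big[\theta_j(\rho(x))-\theta_j(\|x-z\|)\big]_+\,d\mu(x)\le6\lambda\sqrt{d_j+1}\qquad(z\in\mathbb R^k,\ 0\le j\le J).\tag{6}$$

*Step 2: bumps away from $A$.* For $t=\tau2^{-i}$ with $i\ge0$, let $E_t=\{t/2<\rho\le t\}$. The interval $[t/8,t/4]$ lies in exactly one $I_j$, and we call that $j$ the level of $t$. Let $M_j$ be the sum of $\int_{E_t}\rho\,d\mu$ over all $t$ of level $j$.

Choose a maximal $t/16$-separated subset of $E_t$. It is at most countable. For each of its points $z$, put

$$\psi_z(x)=(t/8-\|x-z\|)_+ .$$

These bumps are bounded by $h_j$, and their sum is at least $\rho/16$ on $E_t$. Where $\psi_z>0$, we have

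$$3t/8<\rho<9t/8.\tag{7}$$

At such points the integrand in (6) is at least $t/8\ge\psi_z$. So each $\psi_z$ has mass at most $6\lambda\sqrt{d_j+1}$.

Two of these bumps can overlap only if their centres are at distance less than $t/4$. By comparison of volumes, each overlaps at most $9^k-1$ others. Greedy colouring splits them into $9^k$ disjoint families. For each $t$, keep the family with the largest total mass, which is at least $(16\cdot9^k)^{-1}\int_{E_t}\rho\,d\mu$.

By (7), the retained bumps belonging to all even $i$ are disjoint, and the same holds for all odd $i$. Let $M_j^0$ and $M_j^1$ be their respective total masses at level $j$. Then

$$M_j\le16\cdot9^k(M_j^0+M_j^1).\tag{8}$$

*Step 3: grouping.* Fix a parity $e\in\{0,1\}$. Suppose that an integer $d\ge d_j+1$ satisfies

$$M_j^e>12\lambda s_jd^{3/2}.\tag{9}$$

Each bump of level $j$ has mass at most $6\lambda\sqrt d$. Adding them one at a time, we can form $s_jd$ finite groups, each with mass in $[6\lambda\sqrt d,12\lambda\sqrt d)$. The sum of a group is again a bump bounded by $h_j$.

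Let $d_j'$ be the largest $d\ge d_j+1$ satisfying (9), or zero if there is none. The groups form a $\lambda$-system, so $\sum_js_jd_j'<4n$. By the definition of $d'_j$,

$$M_j^e\le12\lambda s_j(d_j+d_j'+1)^{3/2}.$$

Hence

$$\sum_j\big(s_j(M_j^e)^2\big)^{1/3}\le(12\lambda)^{2/3}\sum_js_j(d_j+d'_j+1)\le10n(12\lambda)^{2/3}.$$

Together with (8), this gives

$$\sum_j(s_jM_j^2)^{1/3}\le Cn(9^k\lambda)^{2/3}.\tag{10}$$

*Step 4: from $M_j$ to $m_j(A)$.* If $t$ has level $i<j$, then on $E_t$ we have $\rho>h_{i+1}\ge16^{\,j-i-1}h_j$. The sets $E_t$ cover $\{\rho>0\}$, so

$$m_j(A)\le\sum_{i\ge j}M_i+\sum_{i<j}16^{\,i+1-j}M_i .$$

Subadditivity of $u\mapsto u^{2/3}$ and geometric summation give

$$\sum_j2^{j/3}m_j(A)^{2/3}\le C\sum_i2^{i/3}M_i^{2/3}.$$

The lemma follows from (10) and $|A|\le10n$. □

**Proof (Theorem 3(iii)).** We may assume $R_{10n,J}>0$. Put $\lambda=c\,9^{-k}\sqrt r\,n^{-3/2}R_{10n,J}$, with $c$ so small that the conclusion of Lemma 8 fails. Then a $\lambda$-system of size at least $4n$ exists, and Lemma 7 gives

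$$\mathbb E\eta\ge c\,9^{-k}K\sqrt{r/n}\;R_{10n,J}.$$

The choice $J=0$ proves the assertion for affine programs. For the other assertion take $J=J_n$. Since $J_{10n}\le J_n+4$ and $m_j(A)$ is nonincreasing in $j$, we have $R_{10n}\le CR_{10n,J_n}$. □

## 4. Equiprobable strata

Now let $X_1,\dots,X_n$ be independent, with laws whose average is $\mu$. We regard these laws as the strata and use the unweighted measure $\hat\mu=\frac1n\sum_i\delta_{X_i}$.

**Theorem 9.** *Assume (a)–(c). Suppose that for some $p>2$, $\Delta>0$ and points $z_i$,*

$$\frac1n\sum_i\mathbb E\|X_i-z_i\|^p\le\Delta^p .$$

*Put $\Lambda=\log(3+n\tau/\Delta)$ and $\vartheta=(p-2)/(2p-2)$. Then*

$$\mathbb E\eta(\dot\xi)\le CK\Delta n^{-1/2}\big(\sqrt{r\Lambda}+r\Lambda n^{-\vartheta}\big).$$

*For convex programs, $\sqrt{r\Lambda}$ can be replaced by $\sqrt r$.*

**Proof.** Put $T=\Delta n^{1/(2p-2)}$. Let $X_i'=X_i$ if $\|X_i-z_i\|\le T$, and $X_i'=z_i$ otherwise. Let $\hat W'$ be the objective built from the $X'_i$, and let $W'=\mathbb E\hat W'$. With $\zeta=\frac{2K}n\sum_i\|X_i-X_i'\|$, we have

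$$|\hat W-\hat W'|\le\zeta,\qquad|W-W'|\le\mathbb E\zeta\le2K\Delta^pT^{1-p}=2K\Delta n^{-1/2}.$$

In particular, $\dot\xi$ minimizes $\hat W'$ to within $2\zeta$. The centred summands of $\hat W'(\xi)$ are bounded by $b=4KT/n=4K\Delta n^{-1/2-\vartheta}$. Their total variance is at most $\sigma^2=4K^2\Delta^2/n$.

In the convex case, apply Proposition 6 to $\hat W'$. In general, apply (2) on a $(\sigma/L)$-net, and use $W'(\dot\xi)-\min W'\le2\sup|\hat W'-W'|+2\zeta$. □

**Corollary 10.** *Assume (a)–(c). In each of the following cases, $\mathbb E\eta(\dot\xi)$ is $O(n^{-1/2-1/k})$ for convex programs and $O(n^{-1/2-1/k}\sqrt{\log n})$ in general.*

*(i) $k\ge3$, $\mathbb E\|X\|^s<\infty$ for some $s>2k/(k-2)$, and the equiprobable strata are suitably chosen.*

*(ii) The grid estimator of [14] is used, the coordinates of $X$ are independent, and their quantile functions have derivatives at most $C_0\min\{u,1-u\}^{-a}$, with $0\le a<1/2$.*

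*If instead $1/2\le a\le1$ in (ii), then $\mathbb E\eta(\dot\xi)=O(n^{-1/2-(3/2-a)/k+\delta})$ for every $\delta>0$.*

**Proof.** (i) Choose $p>2$ with $1/p-1/s>1/k$. Under this condition there are points $z_i$ such that the $p$-Wasserstein distance between $\mu$ and $\frac1n\sum_i\delta_{z_i}$ is $O(n^{-1/k})$ ([12]; see also [13], Theorem 1.1). Disintegrating an optimal coupling gives the laws of the $X_i$, with $\Delta=O(n^{-1/k})$.

(ii) The estimator divides $[0,1]^k$ into $m^k$ equal cubes, where $m=\lfloor n^{1/k}\rfloor$, and transforms one uniform point from each cube by the quantile functions. Let $z_i$ be the images of the centres.

Consider one coordinate, and the $l$-th interval from the nearer end of $[0,1]$. The $L^p$ deviation of the quantile function from its value at the midpoint is $O(l^{-a}m^{a-1})$. For $l\ge2$ this follows from the mean value theorem. On the interval $[0,1/m]$ the deviation at $u$ is at most $C_0m^{a-1}|\log(2mu)|$, which gives the same bound, and the other end is symmetric. Hence we may take

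$$\Delta^p=O\Big(m^{p(a-1)-1}\sum_{l\le m}l^{-ap}\Big).$$

For $a<1/2$, choose $p>2$ with $ap<1$ to get $\Delta=O(1/m)$. For $a\ge1/2$ we get $\Delta=O(m^{-(1-a+1/p)})$, and we take $p$ close to 2. Apply Theorem 9 with $m^k$ observations. □

**Remark 11.** Independence cannot simply be dropped in (ii). Let $U,V$ be independent and uniform on $[0,1]$, and let $e_i(U)$ be the binary digits of $U$. Put

$$Y=V+\sum_{i\ge1}2^{-i/2}e_i(U),\qquad X=(U,Y).$$

Both conditional quantile functions have derivative one, so the assumptions of [14] hold with $k=2$ and $a=0$.

Let $m$ be a power of two and $n=m^2$. The centred values of $Y$ in the $n$ cubes are independent and identically distributed. They are $O(m^{-1/2})$ and have variance of order $1/m$. By the central limit theorem, the error $\gamma$ in estimating $\mathbb EY$ has exact order $n^{-3/4}$ in probability, whereas Theorem 8 of [14] asserts $O_P(n^{-1})$.

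Now take $g(\xi,(u,y))=\xi^8/8+\xi(y-\mathbb EY)$ on $\mathcal X=[-1,1]$, with $y$ clipped to an interval containing the range of $Y$. For $|\gamma|\le1$ the loss is $|\gamma|^{8/7}/8$, which has order $n^{-6/7}$. So Theorem 13 of [14] fails here as well. The cause is inequality (13) of [14], which bounds only a conditional variance. Theorem 3 above allows arbitrary dependence.

## 5. Conclusion

For every distribution and $n\ge r$, the minimax expected loss with $n$ scenarios is $K\sqrt{r/n}\,R_n$ for Lipschitz programs and $K\sqrt{r/n}\,Q_n$ for convex Lipschitz programs. This holds up to an absolute factor in $n$ and a factor in the loss depending only on $k$. Ordinary solutions of the sampled problem attain the first bound. They attain the second whenever $\log(3n\tau/Q_n)\le\sqrt{n/r}$, and a Gibbs average attains it always. Our bounds count scenarios only. They do not include the cost of finding the quantizer, of sampling from its cells, or of solving the sampled problem.
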